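# A Short Proof of the Coupling-based Convergence Diagnostic for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Xie (2025) proved that the distance between two runs of constant stepsize Stochastic Gradient Descent (SGD) with shared noise controls the Wasserstein distance to stationarity. Their proof combines a quoted convergence theorem, a separate lower bound on the coupled distance, and a technical lemma that reconciles the two rates. We prove the full theorem from one expansion of a square and Bernoulli's inequality, by measuring the progress of each step against the distance that remains *after* it. As a supplement, we determine the best possible exponent in the theorem.

## 1 Introduction

SGD (Robbins and Monro 1951) minimizes a function $f$ using noisy gradients $\nabla f_k$. With a constant stepsize $\gamma>0$, its iterates

$$\theta_{k+1}=\theta_k-\gamma\nabla f_k(\theta_k) \tag{1}$$

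form a Markov chain. Progress stops once this chain is close to its stationary distribution, so one would like to detect that moment and then reduce $\gamma$.

The convergence of the chain is well understood for strongly convex $f$. Dieuleveut, Durmus, and Bach (2020) obtained a geometric Wasserstein rate by driving two copies with the same noise. Li et al. (2026) treat other moments in this way, and Paulin and Whalley (2026) give a short argument of the same kind for stochastic gradient Langevin dynamics. These results bound the distance between the copies from above. A diagnostic based on that distance must also rule out copies that meet long before stationarity.

Earlier diagnostics monitor inner products of successive gradients (Pflug 1983; Chee and Toulis 2018) or the distance from the starting point (Pesme, Dieuleveut, and Flammarion 2020). Li and Xie (2025) monitor the difference $D_k$ of two coupled copies. Their main theorem bounds the distance to stationarity in terms of $(s_k/s_0)^{1/\tau}$, where $s_k=\mathbb E\|D_k\|^2$ and $\tau$ is at least four times the condition number $L/\mu$.

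Their proof, the only one we know of, has three parts. It quotes the convergence rate of Dieuleveut, Durmus, and Bach. It then proves $s_{k+1}\ge(1-2\gamma L+\gamma^2\mu^2)s_k$, using a lower estimate on gradient differences. Finally, it compares both rates with powers of $1-\gamma\mu$, using a lemma built on two estimates of the exponential function.

In this paper, we keep their idea of comparing the fastest and slowest possible contraction, but replace all three parts by the single chain

$$1+\gamma\mu\;\le\;\frac{s_k}{s_{k+1}}\;\le\;1+\tau\gamma\mu\;\le\;(1+\gamma\mu)^\tau .$$

First, one identity gives both bounds on the ratio for every coupled pair, including a pair with a stationary member, so no convergence theorem is quoted. Second, no lower estimate on gradient differences is needed. Third, with $s_{k+1}$ in the denominator, the comparison of rates is just Bernoulli's inequality, and the technical lemma disappears. We also identify the optimal exponent, which the proof of the main theorem does not use.

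## 2 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ be differentiable, and write $\nabla f_k=\nabla f+\varepsilon_k$ with jointly measurable random fields $\varepsilon_k$. We work under the hypotheses of Li and Xie, each imposed for all $\theta,\theta'\in\mathbb R^d$ and $k\ge0$.

**Assumption 1 (Smoothness).** $\|\nabla f(\theta)-\nabla f(\theta')\|\le L\|\theta-\theta'\|$.

**Assumption 2 (Strong convexity).** $\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2$, where $\mu>0$.

Thus $\mu\le L$, and $f$ has a unique minimizer $\theta^\star$.

**Assumption 3 (Zero-mean noise).** The fields $\varepsilon_k$ are i.i.d., and $\mathbb E\,\varepsilon_k(\theta)=0$.

**Assumption 4 (Co-coercivity).** $\mathbb E\|\varepsilon_k(\theta^\star)\|^2\le\sigma^2<\infty$, and

$$\mathbb E\|\nabla f_k(\theta)-\nabla f_k(\theta')\|^2\le L\,\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle .$$

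**Stationarity under constant stepsize.** As usual, starting points are independent of the noise. Let $P_\gamma^k(\theta_0,\cdot)$ be the law of the $k$th iterate started at $\theta_0$. The squared Wasserstein distance $W_2^2(\nu,\nu')$ is the infimum of $\mathbb E\|X-Y\|^2$ over pairs with $X\sim\nu$ and $Y\sim\nu'$.

**Proposition 1.** *Under Assumptions 1–4 and for $0<\gamma<1/L$, the chain (1) has a unique stationary distribution $\pi_\gamma$, and $\pi_\gamma$ has a finite second moment.*

This known fact serves only to define the distribution that appears in the theorem. We prove it in Appendix A so that nothing is imported.

## 3 A Two-sided Bound for the Coupling-based Statistic

A *coupled pair* consists of two solutions $\theta_k^{(1)},\theta_k^{(2)}$ of (1), driven by the same noise, whose difference $D_k=\theta_k^{(1)}-\theta_k^{(2)}$ satisfies $\mathbb E\|D_0\|^2<\infty$. For a pair with $\mathbb E\|D_0\|^2>0$, the guarantee we seek is

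$$W_2^2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le\left(\frac{\mathbb E\|D_k\|^2}{\mathbb E\|D_0\|^2}\right)^{1/\tau}\mathbb E_{\theta\sim\pi_\gamma}\|\theta_0-\theta\|^2 . \tag{2}$$

### Quadratic Setting

An example shows why an exponent is needed: the pair may differ only in a fast direction while the chain still has to converge in a slow one. For $0<\gamma<1/L$, put

$$\rho=1-\gamma\mu(2-\gamma L),\qquad \tau_\gamma=\frac{2\log(1-\gamma L)}{\log\rho}.$$

Here $0<(1-\gamma L)^2\le\rho<1$, and $\tau_\gamma\to L/\mu$ as $\gamma\to0$.

**Proposition 2 (Quadratic).** *For any $0<\mu\le L$ and $0<\gamma<1/L$, there are a quadratic problem satisfying Assumptions 1–4 and a coupled pair for which (2), with $\theta_0=\theta_0^{(1)}$, fails whenever $k\ge1$ and $0<\tau<\tau_\gamma$.*

*Proof.* On $\mathbb R^2$, let $f_k(u,v)=\frac L2(u^2+B_kv^2)$, where the $B_k$ are independent Bernoulli variables of mean $\mu/L$. Then $f(u,v)=\frac12(Lu^2+\mu v^2)$ and $\mathbb E\|\nabla f_k(u,v)\|^2=L(Lu^2+\mu v^2)$. The gradients are linear, so the assumptions hold and $\pi_\gamma$ is the point mass at the origin.

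Start the pair at $\theta_0^{(1)}=(0,1)$ and $\theta_0^{(2)}=(1,1)$. The left side of (2) is $\big(\mathbb E(1-\gamma LB_0)^2\big)^k=\rho^k$. The right side is $(1-\gamma L)^{2k/\tau}=\rho^{k\tau_\gamma/\tau}$, which is smaller. ∎

### General Convex Setting

**Theorem 1 (General Convex).** *Let Assumptions 1–4 hold, let $0<\gamma\le 1/(4L)$, and let $\tau\ge4L/\mu$. Then (2) holds for every coupled pair with $\mathbb E\|D_0\|^2>0$, every $k\ge0$, and every $\theta_0\in\mathbb R^d$.*

Theorem 1 of Li and Xie is the case $\theta_0=\theta_0^{(1)}$. Their additional restriction $\gamma\le2L/\mu$ is not needed.

*Proof.* For an arbitrary coupled pair, set

$$G_k=\nabla f_k(\theta_k^{(1)})-\nabla f_k(\theta_k^{(2)}),\qquad s_k=\mathbb E\|D_k\|^2,\qquad a_k=\mathbb E\langle D_k,G_k\rangle .$$

The field $\varepsilon_k$ is centered and independent of the pair at time $k$. After conditioning on that pair, Assumptions 1, 2 and 4 give

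$$\mu s_k\le a_k\le Ls_k,\qquad \mathbb E\|G_k\|^2\le La_k . \tag{3}$$

Since $D_{k+1}=D_k-\gamma G_k$, these quantities are finite by induction, and

$$s_k-s_{k+1}=2\gamma a_k-\gamma^2\,\mathbb E\|G_k\|^2 . \tag{4}$$

As $\gamma L\le1$, the right side lies between $\gamma a_k$ and $2\gamma a_k$. Hence

$$\gamma\mu\,s_k\le s_k-s_{k+1}\le2\gamma L\,s_k . \tag{5}$$

In particular $s_{k+1}\le s_k\le2s_{k+1}$, because $2\gamma L\le\frac12$. Substituting this into the two ends of (5), and using $4L\le\tau\mu$, we get

$$\gamma\mu\,s_{k+1}\le s_k-s_{k+1}\le\tau\gamma\mu\,s_{k+1}.$$

Add $s_{k+1}$, apply Bernoulli's inequality $1+\tau\gamma\mu\le(1+\gamma\mu)^\tau$ (valid as $\tau\ge1$), and iterate:

$$(1+\gamma\mu)^k\,s_k\;\le\;s_0\;\le\;(1+\gamma\mu)^{k\tau}\,s_k . \tag{6}$$

The pair started from $\theta_0$ and $\theta\sim\pi_\gamma$ has marginals $P_\gamma^k(\theta_0,\cdot)$ and $\pi_\gamma$ at time $k$. For this pair, the left half of (6) gives

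$$W_2^2\big(P_\gamma^k(\theta_0,\cdot),\pi_\gamma\big)\le(1+\gamma\mu)^{-k}\,\mathbb E_{\theta\sim\pi_\gamma}\|\theta_0-\theta\|^2 .$$

For the pair in the statement, the right half gives $(1+\gamma\mu)^{-k}\le(s_k/s_0)^{1/\tau}$. This proves (2). ∎

**The optimal exponent.** Keeping the exact constants shows that the quadratic example is the worst case. The short proof is in Appendix A.

**Proposition 3.** *Under Assumptions 1–4, the conclusion of Theorem 1 holds whenever $0<\gamma<1/L$ and $\tau\ge\tau_\gamma$.*

## 4 Conclusion and Future Work

The guarantee of Li and Xie follows from one fact: each SGD step divides the mean squared distance of any coupled pair by a factor between $1+\gamma\mu$ and $(1+\gamma\mu)^\tau$. The lower end makes the chain converge, and the upper end keeps the statistic from falling too early. By Propositions 2 and 3, the smallest exponent valid under these assumptions is $\tau_\gamma$.

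Like the original theorem, these results concern the expected statistic at a fixed time. A natural next step is a guarantee for the random time at which one observed trajectory crosses a threshold.

## Appendix A: Proofs

The derivation of (3)–(5) required only $\gamma L\le1$ of the stepsize and did not involve $\pi_\gamma$, so we may use these relations here.

### Proof of Proposition 1

We use the classical backward iteration (Letac 1986; Diaconis and Freedman 1999; Wu and Shao 2004). Let $F_j(\theta)=\theta-\gamma\nabla f_j(\theta)$. By (5), applying $F_j$ to a pair independent of $\varepsilon_j$ multiplies its mean squared distance by at most $1-\gamma\mu$.

Put $Z_n=F_1\circ\cdots\circ F_n(\theta^\star)$. Since $F_{n+1}(\theta^\star)-\theta^\star=-\gamma\varepsilon_{n+1}(\theta^\star)$,

$$\mathbb E\|Z_{n+1}-Z_n\|^2\le(1-\gamma\mu)^n\gamma^2\sigma^2 .$$

Thus $Z_n$ converges in mean square to a square-integrable $Z$ that depends only on $\varepsilon_1,\varepsilon_2,\dots$. It follows that $F_0(Z_n)\to F_0(Z)$ in mean square. But $F_0(Z_n)$ has the law of $Z_{n+1}$, so the law $\pi_\gamma$ of $Z$ is stationary.

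For uniqueness, note that $Z_n$ has law $P_\gamma^n(\theta^\star,\cdot)$. Applying (5) to the pair started at $(\theta,\theta^\star)$ therefore shows that $P_\gamma^n(\theta,\cdot)\to\pi_\gamma$ weakly for every $\theta$. If $\nu$ is stationary, bounded convergence gives $\nu=\nu P_\gamma^n\to\pi_\gamma$, so $\nu=\pi_\gamma$. ∎

### Proof of Proposition 3

For any coupled pair, (3) and (4) give $s_{k+1}\le s_k-\gamma(2-\gamma L)a_k\le\rho s_k$. By the Cauchy–Schwarz inequality,

$$\sqrt{s_ks_{k+1}}\ge\mathbb E\langle D_k,D_{k+1}\rangle=s_k-\gamma a_k\ge(1-\gamma L)s_k ,$$

so $s_{k+1}\ge(1-\gamma L)^2s_k=\rho^{\tau_\gamma}s_k\ge\rho^\tau s_k$. Hence (6) holds with $1/\rho$ in place of $1+\gamma\mu$, and the argument following (6) applies unchanged. ∎
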